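# The Number and Location of the Support Vectors Chosen by the Silverman $g$-prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Silverman $g$-prior turns the selection of support vectors in kernel regression into a problem of Bayesian model choice. Its consistency theory assumes that the regression function is a finite kernel expansion on the sample points. We determine what the posterior chooses when the regression function is instead an arbitrary smooth function, so that every model is wrong. For periodic kernels of Matérn type in any dimension, and model priors that keep support vectors mildly separated, we find the asymptotic number of support vectors, including the constant, and their limiting density. The chosen set is asymptotically as good as the best set of its size. We also prove that the posterior settles on a single configuration, in the sense that two independent draws almost coincide point by point. The analysis gives the exact asymptotic loss of the posterior mean and the correct replacement for the BIC penalty.

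## 1 Introduction

Given training data $\{x_i,y_i\}_{i=1}^n$ and a reproducing kernel $K$, a kernel method predicts with an expansion

$$f(x)=\sum_{j=1}^n\beta_jK(x,x_j).\tag{1}$$

The usual penalty $g\boldsymbol\beta'\mathbf K\boldsymbol\beta$, where $\mathbf K=[K(x_i,x_j)]$, corresponds to a Gaussian prior with precision $g\mathbf K$. This prior goes back to Silverman [12]. Zhang, Jordan and Yeung [18] named it the *Silverman $g$-prior* and gave it a sparse form. A vector $\gamma\in\{0,1\}^n$ marks a set $Z_\gamma$ of $n_\gamma$ support vectors. The coefficients on $Z_\gamma$ receive the Silverman prior and the others are zero. The construction underlies the fully Bayesian kernel methods of [17], and is the kernel analogue of Bayesian knot selection [13].

The analysis in [18] concerns Bayes factors between models of bounded size, one of which generated the data. But a regression function is rarely a finite expansion on the sample points. When it is not, there is no true $\gamma$, and three questions remain. How many support vectors does the posterior keep? Where does it put them? Does it still single out one model? For the support vector machine, Steinwart [14] showed that label noise forces the number to grow linearly in $n$.

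We answer the three questions for kernels on the $d$-dimensional torus whose spectrum decays like $|k|^{-r}$. Write the regression function as $f_0=\int K(\cdot,x)\rho(x)\,dx$ and let $w$ be the design density. The posterior keeps about $C(n/\ln n)^{d/(2r+d)}$ support vectors, for a constant $C$ that we identify. It spreads them with density proportional to $(w\rho^2)^{d/(2r+d)}$. It also fixes almost all of their positions to within a vanishing fraction of their spacing.

The closest Bayesian results that we know give orders of magnitude. Contraction rates are available for splines with random knots [4] and for relevance vector machines [7]. For sieve priors with one model in each dimension, Rousseau and Szabó [11] locate the posterior dimension up to constant factors and show that credible balls can undercover. Edwards [6] relates undercoverage of free-knot splines to the logarithmic price of a knot, and observes that a free knot also gains by moving to fit the noise. Controlling that gain over exponentially many models of each size is the main statistical difficulty here.

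The limiting density has deterministic antecedents. For splines in one dimension it is the optimal knot density of [1, 3]. The same exponent occurs in Zador's theorem on quantization [8] and in upper bounds for kernel quadrature [2]. Our Lemmas 4 and 5 adapt the $\Gamma$-convergence scheme used in [5] for a location problem. Lemma 6 is a variant of the Bernstein inequality in [10], and the proof of Theorem 3 uses Gaussian integration by parts as it is used for spin glasses [15].

## 2 Main Results

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $e_k(x)=\exp(2\pi ik\cdot x)$. We consider kernels

$$K(x,x')=\sum_{k\in\mathbb Z^d}\lambda_ke_k(x-x'),\qquad \lambda_k=\lambda_{-k}>0,\qquad\lim_{|k|\to\infty}|2\pi k|^r\lambda_k=1,\tag{2}$$

where $r>d$ is real. After normalization, these include the periodic spline kernels and the periodized Matérn kernels of every smoothness and length scale. We write $K\mu=\int K(\cdot,x)\mu(dx)$, and $\mathcal H$ for the reproducing kernel Hilbert space.

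The inputs are i.i.d. with a continuous positive density $w$, and

$$y_i=f_0(x_i)+\epsilon_i,\qquad f_0=K\rho,\quad 0\ne\rho\in L^2(\mathbb T).\tag{3}$$

The errors are i.i.d. $N(0,\sigma_0^2)$ and independent of the inputs. Thus $f_0$ may be any nonzero function in the Sobolev space $H^r$, and in particular any nonzero smooth function.

Let $\mathbf K_\gamma$ consist of the columns of $\mathbf K$ marked by $\gamma$, and let $\mathbf K_{\gamma\gamma}$ be the corresponding principal submatrix. The model $\mathcal M_\gamma$ is

$$\mathbf y\sim N_n(\mathbf K_\gamma\boldsymbol\beta_\gamma,\sigma^2\mathbf I_n),\qquad\boldsymbol\beta_\gamma\sim N_{n_\gamma}\big(\mathbf 0,\sigma^2(g\mathbf K_{\gamma\gamma})^{-1}\big),\qquad p(\sigma^2)\propto1/\sigma^2.\tag{4}$$

We omit the intercept of [18], since the constants lie in $\mathcal H$. Put

$$\alpha=\frac d{2r+d}<\frac13,\qquad\bar m=n^{3\alpha/2}.$$

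We allow two treatments of $g$. Either $g=n^{-b}$ for a fixed $b\ge0$, which includes the choice $g=1/n$ of [18], or $g$ has a fixed Gamma prior, in which case we define $b=-\alpha$.

Fix a sequence $\ell_n\to\infty$ with $\ln\ell_n=o(\ln n)$. A set of $m\ge1$ points is *admissible* if its points are at least $m^{-1/d}/\ell_n$ apart, which is a vanishing fraction of their natural spacing. The model prior is

$$p(\mathcal M_\gamma)\propto\pi_n(n_\gamma)\binom n{n_\gamma}^{-1}\mathbf 1\{Z_\gamma\text{ is admissible}\}.\tag{5}$$

Here $\pi_n$ is a distribution on $\{1,\dots,n\}$ such that, for some $a\ge0$ and $C>0$,

$$\ln\pi_n(m)=-am\ln m+O(m+\ln n)\ \ \text{for }m\le\bar m,\qquad\sum_{m>\bar m}\pi_n(m)\le Ce^{-\bar m/C}.\tag{6}$$

A geometric prior and the uniform prior on $\{1,\dots,\lfloor\bar m\rfloor\}$ have $a=0$. A Poisson prior and independent inclusion with probability $1/n$ have $a=1$.

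These conditions are assumed throughout. For a draw from the posterior, "plim" and $o_P$ refer to the joint law of the data and the draw.

### 2.1 The Number and Density of the Support Vectors

For a finite set $Z\subset\mathbb T$, let $V_Z=\operatorname{span}\{K(\cdot,z):z\in Z\}$ and

$$D(Z)=\min_{f\in V_Z}\|f-f_0\|_w^2,\qquad\|f\|_w^2=\int f^2w.$$

The results involve one constant that depends only on $r$ and $d$:

$$c_*=\inf_{m\ge1}\ \inf_\beta\ m^{2r/d}\mathcal E(\beta),\qquad\mathcal E(\beta)=\sum_{k\ne0}|2\pi k|^{-2r}|\hat\beta(k)|^2.\tag{7}$$

The inner infimum is over signed measures with at most $m$ atoms and total mass one. Lemma 4 shows that $c_*>0$. Define $A=1+b-(r/d-2a)\alpha$, which is positive, and

$$\Lambda_n(x)=\left[\frac{2r}d\,\frac{c_*\,n\,w(x)\rho(x)^2}{\sigma_0^2A\ln n}\right]^\alpha,\qquad m_n=\int\Lambda_n,\qquad\Delta_n=\frac d{2r}\,\frac{\sigma_0^2A\,m_n\ln n}n.\tag{8}$$

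**Theorem 1** *Let $\gamma$ be drawn from the posterior. Then*

$$\operatorname*{plim}_{n\to\infty}\frac{n_\gamma}{m_n}=1,\qquad\operatorname*{plim}_{n\to\infty}\frac1{n_\gamma}\sum_{z\in Z_\gamma}\delta_z=\frac{(w\rho^2)^\alpha\,dx}{\int(w\rho^2)^\alpha},$$

*the second limit being in the weak topology. Furthermore,*

$$\operatorname*{plim}_{n\to\infty}\frac{D(Z_\gamma)}{\Delta_n}=\operatorname*{plim}_{n\to\infty}\frac{D(Z_\gamma)}{\inf\{D(Z):Z\subset\mathbb T,\ \#Z=n_\gamma\}}=1.$$

The infimum includes sets that are neither admissible nor contained in the sample. A posterior draw therefore does as well, to first order, as an oracle who knows $f_0$ and places the same number of centers freely. The limiting density does not depend on $g$, $\pi_n$ or $\ell_n$.

When $d=1$ and $r$ is an integer, equally spaced atoms of equal weight are optimal in (7) [19], so $c_*=2\zeta(2r)/(2\pi)^{2r}$. For example, take the cubic spline kernel ($r=4$), $g=1/n$ and a geometric prior on $n_\gamma$. The intensity of the support vectors is then

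$$\Lambda_n(x)=\left[\frac{n\,w(x)\rho(x)^2}{235200\,\sigma_0^2\ln n}\right]^{1/9}.$$

We next compare the Bayes factor with BIC. Integrating out $\boldsymbol\beta_\gamma$ and $\sigma^2$ gives

$$p(\mathbf y\mid\mathcal M_\gamma,g)=\Gamma(n/2)\,\pi^{-n/2}\,|\mathbf Q_\gamma|^{-1/2}S_\gamma^{-n/2},\tag{9}$$

where

$$\mathbf Q_\gamma=\mathbf I_n+g^{-1}\mathbf K_\gamma\mathbf K_{\gamma\gamma}^{-1}\mathbf K_\gamma',\qquad S_\gamma=\min_{f\in V_{Z_\gamma}}\big\{\|\mathbf y-\mathbf f\|^2+g\|f\|_{\mathcal H}^2\big\}$$

and $\mathbf f=(f(x_i))_{i\le n}$. The Bayes factor against the null model $f=0$ is $\mathrm{BF}_{\gamma0}=|\mathbf Q_\gamma|^{-1/2}(\|\mathbf y\|^2/S_\gamma)^{n/2}$. Let $\mathrm{RSS}_\gamma$ denote the residual sum of squares.

**Theorem 2** *Let $g=n^{-b}$ with $b\ge 0$. With probability tending to one, uniformly over admissible $\gamma$ with $n_\gamma\le\bar m$,*

$$\ln|\mathbf Q_\gamma|=n_\gamma\Big\{\ln\frac ng-\frac rd\ln n_\gamma+O(\ln\ell_n)\Big\}.\tag{10}$$

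*For $\gamma$ drawn from the posterior,*

$$2\ln\mathrm{BF}_{\gamma0}=n\ln\frac{\|\mathbf y\|^2}{\mathrm{RSS}_\gamma}-\Big(1+b-\frac r{2r+d}+o_P(1)\Big)n_\gamma\ln n.\tag{11}$$

BIC has the coefficient $1$ in the last term, and the fixed-dimension approximation of [18] has $1+b$. On the models that are actually chosen, the second is always too large, and the first is correct only if $b=r/(2r+d)$.

### 2.2 Concentration on a Single Configuration

Theorem 1 describes $Z_\gamma$ on a large scale, and many quite different sets fit that description. The next theorem shows that the posterior does not spread its mass among them. It takes the place of consistency for model choice when no model is true.

**Theorem 3** *Let $(\gamma,f)$ and $(\gamma',f')$ be independent draws from the posterior given the same data, and let $\bar f$ be the posterior mean.*

*(i) For every $\eta>0$,*

$$\operatorname*{plim}_{n\to\infty}\frac1{n_\gamma}\#\big\{z\in Z_\gamma:\operatorname{dist}(z,Z_{\gamma'})\le\eta\,m_n^{-1/d}\big\}=1.$$

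*(ii) We have $\|f-\bar f\|_w^2=o_P(\Delta_n)$ and $\|\bar f-f_0\|_w^2=(1+o_P(1))\Delta_n$.*

By (ii), model averaging removes none of the leading error. A credible ball of fixed level about $\bar f$ has coverage tending to zero, even after inflation by any constant.

The configuration in (i) need not be determined by $f_0$. Suppose that $w$ and $f_0$ are constant, so that the law of $Z_\gamma$ is translation invariant. If $\gamma'$ came from an independent data set, the expected proportion in (i) would be $O(\eta^d)+o(1)$. The posterior is thus nearly certain of support vectors that a replication would not reproduce. Overconfidence among finitely many equally wrong models was described in [16].

## 3 Proofs

We begin with eight lemmas, of which the first six are deterministic. The constants $c,C>0$ may depend on $K$, $w$, $f_0$, $\sigma_0$ and the constants of the prior, but not on $n$.

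For a distribution $\mu$ on $\mathbb T$ we have $\|K\mu\|_2^2=\sum\lambda_k^2|\hat\mu(k)|^2$ and $\|K\mu\|_{\mathcal H}^2=\sum\lambda_k|\hat\mu(k)|^2$. For $0<t\le1$ define

$$|\mu|_t^2=\sum_k\frac{|\hat\mu(k)|^2}{(1+|tk|^2)^r},\qquad[\mu]_t^2=\sum_k\frac{|\hat\mu(k)|^2}{(1+|tk|^2)^{r/2}}.$$

Both norms are at most $\|\mu\|_2$, and both change by a bounded factor when $t$ does. Since $\lambda_k\asymp(1+|k|^2)^{-r/2}$,

$$|\mu|_t\le Ct^{-r}\|K\mu\|_2.\tag{12}$$

**Lemma 1** *Let $\beta=\sum\beta_j\delta_{z_j}$, where the $z_j$ are at least $t$ apart. Let $\beta'$ be obtained by moving each atom by at most $\tau t$, with $\tau\le1$. There is $\theta=\theta(r,d)>0$ such that*

$$|\beta|_t^2\asymp[\beta]_t^2\asymp t^{-d}\sum\beta_j^2,\qquad|\beta-\beta'|_t^2\le[\beta-\beta']_t^2\le C\tau^\theta t^{-d}\sum\beta_j^2.$$

**Proof** Let $G$ be the Bessel kernel on $\mathbb R^d$ with Fourier transform $(1+|\xi|^2)^{-r/2}$. As $r>d$, it is Hölder continuous and decays exponentially. Taking the geometric mean of these two bounds gives $|G(x+u)-G(x)|\le C|u|^\theta e^{-c|x|}$ for $|u|\le2$. By Poisson summation,

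$$[\beta]_t^2=t^{-d}\sum_{i,j}\beta_i\beta_j\sum_{l\in\mathbb Z^d}G\big((z_i-z_j+l)/t\big).$$

The points $(z_j+l)/t$ are at least $1$ apart, so this matrix has bounded absolute row sums. For $\beta-\beta'$ the entries are replaced by second differences, whose absolute row sums are at most $C\tau^\theta$. This proves the upper bounds.

For the lower bound, take a smooth even $\psi$ supported in the open unit ball with $\psi(0)=1$. Then $t^{-d}\sum\beta_j^2=\sum_k\hat\psi(tk)|\hat\beta(k)|^2\le C|\beta|_t^2$. ∎

We use the following consequence of the theorem on functions with scattered zeros in [9]. If $t$ is small, every point of $\mathbb T$ is within $t$ of $Z$, and $\varphi\in H^r$ vanishes on $Z$, then $\|\varphi\|_2\le Ct^r\|\varphi\|_{H^r}$.

**Lemma 2** *For such a finite set $Z$ and every $\mu\in H^{-r}$, there is a measure $\beta$ on $Z$ with $\|K(\mu-\beta)\|_2\le Ct^r|\mu|_t$.*

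**Proof** Let $v=K(\mu-\beta)$ be the residual of the $L^2$ projection of $K\mu$ on $V_Z$. Then $\varphi=Kv$ vanishes on $Z$, and $\|\varphi\|_{H^r}\le C\|v\|_2$. Hence

$$\|v\|_2^2=\langle\mu,\varphi\rangle\le C|\mu|_t\big(\|\varphi\|_2+t^r\|\varphi\|_{H^r}\big)\le Ct^r|\mu|_t\|v\|_2.\qquad∎$$

In particular, for $\delta>0$ and small $h$, there is a uniform grid of at most $\delta h^{-d}$ points on which every $\mu$ has an approximant $\beta$ with

$$\|K(\mu-\beta)\|_2\le C_\delta h^r|\mu|_h.\tag{13}$$

Let $K_0$ be the kernel (2) with $\lambda_0=1$ and $\lambda_k=|2\pi k|^{-r}$ for $k\ne0$. Call a sequence of distributions $\omega_h$ *null* if $K\omega_h\to0$ weakly in $L^2$. Equivalently, $K_0\omega_h\to0$ weakly.

**Lemma 3** *If $\omega_h$ is null and $\chi$ is smooth, then $K\omega_h-K_0\omega_h\to0$ and $K(\chi\omega_h)-\chi K\omega_h\to0$ in $L^2$. In particular, $\chi\omega_h$ is null.*

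**Proof** It suffices to show that both differences are compact operators applied to $K\omega_h$. The first is a Fourier multiplier whose symbol tends to zero. For $\chi=e_l$, the second is a shift composed with the multiplier $\lambda_{k+l}/\lambda_k-1$. This symbol tends to zero in $k$ and is bounded by $C(1+|l|)^r$. For general $\chi$, sum over its Fourier series, which converges in operator norm. ∎

Define

$$J_h(Z)=h^{-2r}D(Z)+h^d\#Z,\qquad q_*=\Big(\frac{2r}dc_*w\rho^2\Big)^\alpha,\qquad J_*=\Big(1+\frac d{2r}\Big)\int q_*.$$

**Lemma 4** *We have $c_*>0$. Let $h\to0$ along a sequence, let $Z_h$ be finite sets, and put $\mu_h=h^d\sum_{z\in Z_h}\delta_z$.*

*(i) Suppose that $\mu_h$ converges weakly to a finite measure $\mu$ whose absolutely continuous part has density $q$. Then, with the integrand taken as zero where $\rho=0$,*

$$\liminf h^{-2r}D(Z_h)\ge c_*\int w\rho^2q^{-2r/d}.$$

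*(ii) Always $\liminf J_h(Z_h)\ge J_*$. If $J_h(Z_h)\to J_*$, then $\mu_h\to q_*\,dx$ weakly and $h^{-2r}D(Z_h)\to\frac d{2r}\int q_*$.*

*(iii) Every nonempty finite $Z$ satisfies $D(Z)\ge c\,(\#Z)^{-2r/d}$.*

**Proof** Let $\beta$ be as in (7). Divide $\mathbb T$ into $N^d$ equal cubes, with $2m\le N^d\le Cm$. Let $\varphi$ be the sum of rescaled copies of a fixed nonnegative smooth bump, one in each open cube that contains no atom. Then $\int\varphi\ge c$. Also $\|\varphi\|_{H^s}\le CN^s$ for integer $s$, and hence for $s=r$ by interpolation. Thus $c\le\langle1-\beta,\varphi\rangle\le C\mathcal E(\beta)^{1/2}m^{r/d}$, which gives $c_*>0$.

(i) We first prove a local bound. Let $Q$ be an open cube of side $1/N$, and let $\rho'\in L^2$ equal a constant $\rho_Q$ on $Q$. Suppose that the finitely supported measures $\beta_h$ have at most $(s+o(1))|Q|h^{-d}$ atoms in $Q$, where $s>0$. Suppose also that $u_h=h^{-r}K(\rho'-\beta_h)$ is bounded in $L^2$. We claim that

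$$\liminf\int_Qu_h^2\ge c_*\rho_Q^2|Q|s^{-2r/d}.\tag{14}$$

Pass to a subsequence that attains the lower limit and along which $u_h$ converges weakly, say to $K\omega$. Then $\omega_h=h^{-r}(\rho'-\beta_h)-\omega$ is null. Take $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$, and let $\mathcal P$ denote the sum of the $N^d$ translates by $N^{-1}\mathbb Z^d/\mathbb Z^d$. The translates of $\chi$ have disjoint supports, so Lemma 3 and weak convergence give

$$\|K_0\mathcal P(\chi\omega_h)\|_2^2=N^d\|\chi(u_h-K\omega)\|_2^2+o(1)\le N^d\int_Qu_h^2+o(1).$$

Moreover,

$$\rho_Q-\mathcal P(\chi\beta_h)=h^r\mathcal P(\chi\omega_h)+\big\{\rho_Q(1-\mathcal P\chi)+h^r\mathcal P(\chi\omega)\big\}.$$

Since $\chi\omega\in H^{-r}$, dominated convergence gives $h^r|\mathcal P(\chi\omega)|_h\to0$. Approximate the term in braces by (13) and add the approximant to $\mathcal P(\chi\beta_h)$. The resulting measure $\beta_h'$ has at most $(s+\delta+o(1))h^{-d}$ atoms, and

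$$h^{-r}\|K_0(\rho_Q-\beta_h')\|_2\le\Big(N^d\int_Qu_h^2\Big)^{1/2}+C_\delta|\rho_Q|\,\|1-\mathcal P\chi\|_2+o(1).$$

In particular, the mass of $\beta_h'$ tends to $\rho_Q$. By (7), the left side is therefore at least $|\rho_Q|c_*^{1/2}(s+\delta)^{-r/d}-o(1)$. Letting $\chi\uparrow\mathbf 1_Q$ and then $\delta\to0$ proves (14).

Now let $L$ be the lower limit in (i). We may assume that it is finite and is a limit. Let $\rho_N$ be obtained by averaging $\rho$ over the cubes of side $1/N$, and let $\rho_Q$ be its value on $Q$. Add to the optimal measure on $Z_h$ the approximant (13) of $\rho_N-\rho$. Apply (14) on each cube, with $\rho'=\rho_N$ and $s=\mu(\bar Q)/|Q|+\delta$. This gives

$$\big(L^{1/2}+C_\delta\|\rho-\rho_N\|_2\big)^2\ge c_*\sum_Q\big(\inf_Qw\big)\rho_Q^2|Q|\Big(\frac{\mu(\bar Q)}{|Q|}+\delta\Big)^{-2r/d}.$$

Let $N\to\infty$. The Lebesgue differentiation theorem and Fatou's lemma yield $L\ge c_*\int w\rho^2(q+\delta)^{-2r/d}$. Finally let $\delta\to0$.

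(ii) A subsequence on which $J_h(Z_h)$ is bounded has a further subsequence on which $\mu_h$ converges. Along it, (i) gives

$$\liminf J_h(Z_h)\ge\int\big(c_*w\rho^2q^{-2r/d}+q\big)+\mu_{\rm sing}(\mathbb T).$$

The integrand is minimized only at $q=q_*$, where it equals $(1+d/2r)q_*$. Both assertions follow.

(iii) Otherwise there are sets with $(\#Z)^{2r/d}D(Z)\to0$. Adding points does not increase $D$, so we may assume that $\#Z\to\infty$. Take $h=(\#Z)^{-1/d}$ and a weakly convergent subsequence. This contradicts (i), whose right side is positive. ∎

**Lemma 5** *For every $\eta>0$ there are $c_\eta>0$ and, for small $h$, sets $Z_h$ of at least $c_\eta h^{-d}$ points at least $c_\eta h$ apart, with the following property. If $Z_h'$ is obtained by moving the points of $Z_h$ by uniformly $o(h)$, then $\limsup J_h(Z_h')\le J_*+\eta$.*

**Proof** Choose a positive step function $q$, equal to $q_Q$ on the cubes $Q$ of a grid, for which $\int(c_*w\rho^2q^{-2r/d}+q)$ is close to $J_*$. Fine cube averages of $q_*$ plus a small constant will do, by dominated convergence. Choose $\beta^0$ with $m_0$ atoms and mass one for which $m_0^{2r/d}\mathcal E(\beta^0)$ is close to $c_*$.

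Let $\beta^{(M)}$ be the measure of mass one obtained by tiling $\mathbb T$ with $M^d$ reduced copies of $\beta^0$. With $\Phi=K_0(1-\beta^0)$ we have

$$M^rK_0(1-\beta^{(M)})=\Phi(M\,\cdot),\qquad\int\Phi=0,\qquad\|\Phi\|_2^2=\mathcal E(\beta^0).$$

Hence $M^r(1-\beta^{(M)})$ is null as $M\to\infty$.

Let $\tilde\rho=\sum_Q\tilde\rho_Q$, with $\tilde\rho_Q\in C_c^\infty(Q)$, approximate $\rho$ in $L^2$. Put $M_Q=\lfloor(q_Q/m_0)^{1/d}/h\rfloor$ and $\beta_h=\sum_Q\tilde\rho_Q\beta^{(M_Q)}$. This measure has at most $(\int q+o(1))h^{-d}$ atoms. They have weights $O(h^d)$ and are separated by a constant multiple of $h$. By Lemma 3,

$$h^{-r}K(\tilde\rho-\beta_h)=\sum_Q(hM_Q)^{-r}\tilde\rho_Q\,\Phi(M_Q\,\cdot)+o(1)\quad\text{in }L^2.$$

By periodic averaging, the squared $w$-norm of this function tends to $m_0^{2r/d}\mathcal E(\beta^0)\int w\tilde\rho^2q^{-2r/d}$.

Form $Z_h$ by adding to these atoms a maximal set of points at distance at least $\delta^{-1/d}h$ from the atoms and from each other. This adds at most $C\delta h^{-d}$ points. Every point of $\mathbb T$ is then within $\delta^{-1/d}h$ of $Z_h$, so $\#Z_h\ge c\delta h^{-d}$.

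Let $\beta_h'$ be $\beta_h$ with its atoms moved to $Z_h'$. Lemma 1 gives $|\beta_h-\beta_h'|_h\to0$. Applying Lemma 2 on $Z_h'$ to $\rho-\tilde\rho+\beta_h-\beta_h'$, we obtain

$$h^{-r}D(Z_h')^{1/2}\le h^{-r}\|K(\tilde\rho-\beta_h)\|_w+C_\delta\|\rho-\tilde\rho\|_2+o(1).$$

The lemma follows on choosing first $q$, $\beta^0$ and $\delta$, and then $\tilde\rho$. ∎

Write $t_m=m^{-1/d}/\ell_n$ and $U_Z=V_Z+\operatorname{span}\{f_0\}$.

**Lemma 6** *Let $Z$ be admissible of size $m$, let $t=t_m$, and let $f=K\beta-uf_0\in U_Z$. Then*

$$t^{-d}\sum\beta_j^2\le Ct^{-2r}\|f\|_2^2,\qquad\|f\|_{\mathcal H}^2\le Ct^{-r}\|f\|_2^2.$$

**Proof** Lemma 4(iii) gives $|u|\le Cm^{r/d}\|f\|_2\le Ct^{-r}\|f\|_2$. By (12),

$$|\beta|_t\le|\beta-u\rho|_t+|u|\,\|\rho\|_2\le Ct^{-r}\|f\|_2.$$

Lemma 1 now gives the first bound, and also $[\beta-u\rho]_t\le Ct^{-r}\|f\|_2$. Treating $|k|\le1/t$ and $|k|>1/t$ separately shows that

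$$\lambda_k\le Ct^{-r}\lambda_k^2+Ct^r(1+|tk|^2)^{-r/2}.$$

Multiply by $|\hat\beta(k)-u\hat\rho(k)|^2$ and sum. ∎

The next lemma bounds how much noise can be fitted by moving the support vectors. A union bound over subsets of the sample would give a gain of order $m\ln n$, as large as the penalty. We need $o(m\ln n)$. Put

$$\|f\|_n^2=\frac1n\sum_if(x_i)^2,\qquad\|f\|_*^2=\|f\|_2^2+t_{\bar m}^r\|f\|_{\mathcal H}^2,\qquad\xi(f)=\frac1{\sqrt n}\sum_i\epsilon_if(x_i).$$

Let $W_m$ be the supremum of $|\xi(f)|$ over all admissible $Z\subset\mathbb T$ of size $m$ and all $f\in U_Z$ with $\|f\|_2\le1$. By Lemma 6, $\|f\|_*\le C\|f\|_2$ on these spaces when $m\le\bar m$.

**Lemma 7** *There are events $\mathcal D_n$, determined by the design and with probability tending to one, on which*

$$\big|\|f\|_n^2-\|f\|_w^2\big|\le o(1)\|f\|_*^2\quad\text{uniformly in }f\in\mathcal H,\tag{15}$$

*and, for all $m\le\bar m$ and $s>0$,*

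$$\Pr\big(W_m>C\sqrt{m\ln\ell_n}+s\ \big|\ x_1,\dots,x_n\big)\le e^{-s^2/C}.$$

**Proof** In $(\mathcal H,\|\cdot\|_*)$, evaluation at $x$ is represented by a vector $k_x$ with

$$\|k_x\|_*^2=\sum_k\frac{\lambda_k}{\lambda_k+t_{\bar m}^r}\le Ct_{\bar m}^{-d}.$$

The deviation of $n^{-1}\sum_ik_{x_i}\otimes k_{x_i}$ from its mean therefore has expected squared Hilbert–Schmidt norm at most $Ct_{\bar m}^{-2d}/n=Cn^{3\alpha-1}\ell_n^{2d}\to0$. This proves (15).

Fix a design in $\mathcal D_n$, and put $t=t_m$ and $\tau=\ell_n^{-2r/\theta}$. Fix a grid of at most $Cm(\ell_n/\tau)^d$ points that comes within $\tau t$ of every point of $\mathbb T$. For $f=K\beta-uf_0$ in the definition of $W_m$, move the atoms of $\beta$ to the nearest grid points to obtain $\beta'$. Lemmas 1 and 6 give

$$[\beta-\beta']_t^2\le C\tau^\theta t^{-2r}=Cm^{2r/d}.$$

Let $v$ be the part of $K(\beta-\beta')$ at frequencies $|k|>m^{1/d}$. At these frequencies $\lambda_k\le Cm^{-r/d}(1+|tk|^2)^{-r/2}$. Hence

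$$\|v\|_{\mathcal H}^2\le Cm^{r/d},\qquad\|v\|_*^2\le Cm^{-r/d}\|v\|_{\mathcal H}^2\le C.$$

Since $\mathrm E|\xi(e_k)|^2=\sigma_0^2$, the Cauchy–Schwarz inequality gives

$$\mathrm E\sup|\xi(v)|\le Cm^{r/(2d)}\Big(\sum_{|k|>m^{1/d}}\lambda_k\Big)^{1/2}\le C\sqrt m.$$

By (15), $\|f-v\|_n\le C$. The function $f-v$ lies in the span of $f_0$, the frequencies $|k|\le m^{1/d}$, and at most $m$ kernels centered on the grid. There are at most $\exp(Cm\ln\ell_n)$ such spaces, each of dimension at most $Cm$. The largest norm of the projection of $\boldsymbol\epsilon$ on one of them has expectation at most $C\sqrt{m\ln\ell_n}$. Thus $\mathrm EW_m\le C\sqrt{m\ln\ell_n}$.

Finally, $W_m$ is a $C$-Lipschitz function of $\boldsymbol\epsilon$ by (15), so Gaussian concentration gives the tail bound. ∎

Taking $s=\sqrt{m\ln\ell_n}$ and summing over $m$ shows that, with probability tending to one, $W_m^2\le Cm\ln\ell_n$ for all $m\le\bar m$. Now

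$$\|\mathbf y-\mathbf f\|^2=\|\boldsymbol\epsilon\|^2+n\|f-f_0\|_n^2-2\sqrt n\,\xi(f-f_0),$$

and $\ln\ell_n=o(\ln n)$. So, with probability tending to one,

$$\Big|\|\mathbf y-\mathbf f\|^2-\|\boldsymbol\epsilon\|^2-n\|f-f_0\|_w^2\Big|\le o(1)\big(n\|f-f_0\|_w^2+m\ln n\big),\tag{16}$$

uniformly over admissible $Z$ of size $m\le\bar m$ and $f\in V_Z$.

Call a pair $(\gamma,g)$ *regular* if $Z_\gamma$ is admissible, $n_\gamma\le\bar m$ and $g\le n^{-b}\ln n$. Since $b\ge-\alpha$, for $m\le\bar m$ we have

$$(1+b)\ln n-\frac rd\ln m\ge\frac r{2(2r+d)}\ln n\ge\frac16\ln n.\tag{17}$$

**Lemma 8** *On $\mathcal D_n$, formula (10) holds uniformly over regular pairs.*

**Proof** Write $m=n_\gamma$. Then $|\mathbf Q_\gamma|=\prod_{j=1}^m(1+n\kappa_j/g)$, where $\kappa_1\ge\dots\ge\kappa_m$ are the eigenvalues of $\|\cdot\|_n^2$ relative to $\|\cdot\|_{\mathcal H}^2$ on $V_{Z_\gamma}$. On this space $\|\cdot\|_n\asymp\|\cdot\|_2$, by (15). Lemma 6 and the min–max principle give

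$$c\,\ell_n^{-r}m^{-r/d}\le\kappa_j\le Cj^{-r/d}.$$

By (17), $(n/g)m^{-r/d}\ge1$ for large $n$. Take logarithms and use $\sum_{j\le m}\ln j\ge m\ln m-m$. ∎

### 3.1 Proof of Theorem 1

From now on, put

$$h=\Big(\frac{\sigma_0^2A\ln n}n\Big)^{1/(2r+d)},\qquad T_n=\frac{nh^{2r}}{\sigma_0^2}=Ah^{-d}\ln n\asymp n^\alpha(\ln n)^{1-\alpha}.$$

Then $\Lambda_n=h^{-d}q_*$ and $\Delta_n=h^{2r}\frac d{2r}\int q_*$. All bounds below hold with probability tending to one. In particular, we use (16), Lemma 8 and $\|\boldsymbol\epsilon\|^2=n\sigma_0^2(1+o(1))$.

Let $\Pi$ be the product of the unnormalized weights in (5) and the prior of $g$. By (9), the posterior of $(\gamma,g)$ is proportional to $L\,d\Pi$, where

$$L=|\mathbf Q_\gamma|^{-1/2}\big(S_\gamma/\|\boldsymbol\epsilon\|^2\big)^{-n/2}.$$

(a) *A lower bound on the evidence.* Take the sets $Z_h$ of Lemma 5. Their size is $m\asymp h^{-d}$, so $\ln m=(\alpha+o(1))\ln n$. The balls of radius $h/\ln n$ about their points are disjoint. By Chernoff's bound, each ball contains at least $cn(h/\ln n)^d$ inputs. Choosing one input from each ball gives an admissible model, because $\ell_n\to\infty$. The proportion of these models among all models of size $m$ is at least

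$$\big(cn(h/\ln n)^d\big)^m(en/m)^{-m}=e^{-O(m\ln\ln n)}=e^{-o(T_n)}.$$

Restrict $g$ to $[n^{-b},2n^{-b}]$. This interval has prior probability either $1$ or $e^{-O(n^\alpha)}=e^{-o(T_n)}$.

For such a model, let $f$ attain $D(Z_\gamma)=O(h^{2r})$. Lemma 6 gives $\|f-f_0\|_{\mathcal H}^2=O(\ell_n^rh^r)\to0$, so $g\|f\|_{\mathcal H}^2=O(n^\alpha)=o(T_n)$. By (16), $S_\gamma\le\|\boldsymbol\epsilon\|^2+nD(Z_\gamma)+o(T_n)$. Together with Lemma 8 and (6), this gives

$$-2\ln\{\pi_n(m)L\}\le\frac{nD(Z_\gamma)}{\sigma_0^2}+Am\ln n+o(T_n)=T_n\{J_h(Z_\gamma)+o(1)\}.$$

Lemma 5 therefore shows that, for every $\zeta>0$,

$$\int L\,d\Pi\ge\exp\{-T_n(J_*+\zeta)/2\}.\tag{18}$$

(b) *Irregular pairs.* By (6) and the Gamma tail, their $\Pi$-mass is at most $C\exp(-cn^\alpha\ln n)$. Let $p_0(\mathbf y)$ be the true density of $\mathbf y$ given the design. Maximizing over the variance and using Stirling's formula, we get

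$$p_0(\mathbf y)\le\Big(\frac n{2\pi e}\Big)^{n/2}\|\boldsymbol\epsilon\|^{-n}\le\sqrt n\,\Gamma(n/2)\,\pi^{-n/2}\|\boldsymbol\epsilon\|^{-n}.$$

Hence $L\le\sqrt n\,p(\mathbf y\mid\mathcal M_\gamma,g)/p_0(\mathbf y)$. For $\mathbf u\sim N_n(\mathbf 0,\mathbf Q_\gamma)$,

$$\int_{1\le\|\mathbf y\|\le n}p(\mathbf y\mid\mathcal M_\gamma,g)\,d\mathbf y=\int_0^\infty\Pr(1\le\sigma\|\mathbf u\|\le n)\frac{d\sigma^2}{\sigma^2}=2\ln n.$$

The event $1\le\|\mathbf y\|\le n$ has probability tending to one. By Markov's inequality, irregular pairs contribute at most $Cn\exp(-cn^\alpha\ln n)$ to $\int L\,d\Pi$. Since $T_n=o(n^\alpha\ln n)$, (18) shows that their posterior probability is at most $e^{-T_n}$.

(c) *Regular pairs.* Let $\hat f$ be the minimizer that defines $S_\gamma$. Put $m=n_\gamma$ and

$$R=\|\hat f-f_0\|_w^2+\frac gn\|\hat f\|_{\mathcal H}^2\ge D(Z_\gamma).$$

By (16),

$$\big|S_\gamma-\|\boldsymbol\epsilon\|^2-nR\big|\le o(1)(nR+m\ln n).\tag{19}$$

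Define

$$F=\frac1{T_n}\Big[n\ln\Big(1+\frac R{\sigma_0^2}\Big)+m\Big\{(1+b)\ln n-\Big(\frac rd-2a\Big)\ln m\Big\}\Big].$$

By (17), the term in braces is at least $\frac16\ln n$, so errors of size $o(m\ln n)$ can be absorbed into it. We have $\bar m\ln n=o(n)$, and $\ln(1+sx)\ge s\ln(1+x)$ for $0\le s\le1$. Thus (19), Lemma 8 and (6) give, uniformly,

$$-2\ln\{\pi_n(m)L\}\ge(1-o(1))T_nF-O(\ln n).\tag{20}$$

Consider any deterministic sequence of sets $Z$ of size $1\le m\le\bar m$ and numbers $R\ge D(Z)$ for which $\limsup F\le J_*$. Boundedness of $F$ forces $R=O(h^{2r})$ and $m=O(h^{-d})$. Lemma 4(iii) then gives $m\ge ch^{-d}$. Hence $\ln m=(\alpha+o(1))\ln n$, and

$$F=h^{-2r}R+h^dm+o(1)\ge J_h(Z)+o(1).$$

By Lemma 4(ii),

$$h^d\sum_{z\in Z}\delta_z\to q_*\,dx,\qquad\frac{D(Z)}{\Delta_n}\to1,\qquad\frac R{\Delta_n}\to1.\tag{21}$$

Call a regular pair *$\eta$-good* if the three quantities in (21) are within $\eta$ of their limits, the first in the bounded Lipschitz metric. The preceding argument applies along every subsequence. So for each $\eta>0$ there is $\zeta>0$ such that, for large $n$, every regular pair that is not $\eta$-good has $F\ge J_*+4\zeta$. By (20), these pairs contribute at most $\bar m\exp\{-T_n(J_*+3\zeta)/2\}$ to $\int L\,d\Pi$. Combining this with (18) and (b), we obtain

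$$\Pr\big((\gamma,g)\text{ is not $\eta$-good}\mid\text{data}\big)\le e^{-c_\eta T_n}.\tag{22}$$

Thus (21) holds in probability for a posterior draw, which proves every assertion except the comparison with the infimum. For that assertion, Lemma 4(ii) gives $\inf_ZJ_h(Z)\ge J_*-o(1)$. Every $Z$ of size $n_\gamma$ therefore satisfies

$$D(Z)\ge h^{2r}\big(J_*-h^dn_\gamma-o(1)\big)=(1+o_P(1))\Delta_n.\qquad∎$$

### 3.2 Proof of Theorem 2

Formula (10) is Lemma 8. For a posterior draw, (16), (19) and (21) show that both $\mathrm{RSS}_\gamma$ and $S_\gamma$ equal $\|\boldsymbol\epsilon\|^2+n\Delta_n+o_P(T_n)$. Hence

$$n\ln(S_\gamma/\mathrm{RSS}_\gamma)=o_P(T_n)=o_P(n_\gamma\ln n).$$

Since $\ln n_\gamma=(\alpha+o_P(1))\ln n$ and $r\alpha/d=r/(2r+d)$, (11) follows from (10). ∎

### 3.3 Proof of Theorem 3

(a) *The loss of one draw.* Given $(\gamma,g)$ and the data, $S_\gamma/\sigma^2\sim\chi_n^2$. By (19) and (21), $\operatorname{plim}\sigma^2=\sigma_0^2$. Given also $\sigma$, the function $f$ is Gaussian with mean $\hat f$. The covariance of $\mathbf f$ is at most $\sigma^2$ times a projection of rank at most $n_\gamma$. By (15), $\|f-\hat f\|_w^2=O_P(m_n/n)=o_P(\Delta_n)$. Since $D(Z_\gamma)\le\|\hat f-f_0\|_w^2\le R$, we obtain

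$$\|f-f_0\|_w^2=(1+o_P(1))\Delta_n.\tag{23}$$

(b) *The distance between two draws.* Fix $0<\eta<1/2$. Let $B$ be the set of parameter values with $Z_\gamma$ admissible and

$$n_\gamma\le2m_n,\qquad\|f-f_0\|_w^2\le2\Delta_n,\qquad|\sigma_0^2/\sigma^2-1|\le\eta.$$

The posterior probability of $B$ tends to one in probability, and $B$ does not depend on $\boldsymbol\epsilon$.

Condition on a design in $\mathcal D_n$ for which $B$ has positive prior mass. Write $\langle\cdot\rangle$ for expectation under the posterior conditioned on $B$, and put $\mathbf e=\mathbf f-\mathbf f_0$. On $B$ we have $\|\mathbf e\|^2\le3n\Delta_n$. The conditioned posterior depends on $\boldsymbol\epsilon$ only through the factor $\exp(-\|\boldsymbol\epsilon-\mathbf e\|^2/2\sigma^2)$. Gaussian integration by parts therefore gives

$$\mathrm E\,\boldsymbol\epsilon'\langle\mathbf e\rangle=\sigma_0^2\,\mathrm E\operatorname{div}_{\boldsymbol\epsilon}\langle\mathbf e\rangle=\mathrm E\Big\langle\frac{\sigma_0^2}{\sigma^2}(\mathbf e-\langle\mathbf e\rangle)'(\mathbf e-\boldsymbol\epsilon)\Big\rangle.$$

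We have $\langle(\mathbf e-\langle\mathbf e\rangle)'\mathbf e\rangle=\langle\|\mathbf e-\langle\mathbf e\rangle\|^2\rangle$ and $|(\mathbf e-\langle\mathbf e\rangle)'\mathbf e|\le6n\Delta_n$. Rearranging,

$$\mathrm E\big\langle\|\mathbf e-\langle\mathbf e\rangle\|^2\big\rangle\le4\,\mathrm E\sup_B|\boldsymbol\epsilon'\mathbf e|+6\eta\,n\Delta_n.$$

Since $n\Delta_n\asymp m_n\ln n$, Lemma 7 gives

$$\mathrm E\sup_B|\boldsymbol\epsilon'\mathbf e|\le C\sqrt{n\Delta_n}\;\mathrm E\max_{m\le2m_n}W_m\le C\sqrt{n\Delta_n\,m_n\ln\ell_n}=o(n\Delta_n).$$

As $\eta$ is arbitrary, Markov's inequality yields $\|f-f'\|_n^2=o_P(\Delta_n)$. Lemma 6 and (23), applied to $f-f_0$ and $f'-f_0$, give $\|f-f'\|_*^2=O_P(\Delta_n)$. By (15),

$$\|f-f'\|_w^2=o_P(\Delta_n).\tag{24}$$

(c) *Proof of (i).* Because $m_n^{-1/d}$ is a constant multiple of $h$, it suffices to bound the size of the set $Z^\circ$ of points of $Z_\gamma$ at distance more than $\eta h$ from $Z_{\gamma'}$. Mollifying an indicator gives a smooth function $\chi$ that equals $0$ on $Z_{\gamma'}$ and $1$ on $Z^\circ$, with derivatives of order $j$ bounded by $C_j(\eta h)^{-j}$.

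By Leibniz's rule, multiplication by $\chi$ is bounded, uniformly in $h$, for the norm $(\sum_k(1+|hk|^2)^s|\hat\varphi(k)|^2)^{1/2}$ when $s$ is a nonnegative integer. By interpolation this holds for $s=r$, and by duality it holds for $|\cdot|_h$.

Write $f=K\beta$ and $f'=K\beta'$. Since $\chi\beta'=0$, (12) and (24) give

$$|\chi\beta|_h=|\chi(\beta-\beta')|_h\le C_\eta h^{-r}\|f-f'\|_2=o_P(1).$$

In $\beta=(1-\chi)\beta+\chi\beta$, replace $\chi\beta$ by its approximant (13). This changes $f$ by $o_P(h^r)$ in $L^2$. The new measure is supported on the union $Z''$ of $Z_\gamma\setminus Z^\circ$ and the grid. By Lemma 4(ii), (23) and Theorem 1,

$$J_*-o(1)\le J_h(Z'')\le J_*-h^d\#Z^\circ+\delta+o_P(1).$$

Since $\delta$ is arbitrary, $\#Z^\circ=o_P(m_n)$.

(d) *Proof of (ii).* The posterior mean $\bar f$ is the posterior average of $\hat f$ over $(\gamma,g)$. We first bound $\hat f$ for every admissible model and every $g$. Write $\hat f=K\beta$ and $t=t_{n_\gamma}$. The vector of fitted values has norm at most $\|\mathbf y\|$, so Lemma 1 gives

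$$ct^{r-d}\sum\beta_j^2\le\|\hat f\|_{\mathcal H}^2=\sum\beta_j\hat f(z_j)\le\Big(\sum\beta_j^2\Big)^{1/2}\|\mathbf y\|.$$

Hence $\|\hat f\|_w\le n^C\|\mathbf y\|$. By (22), pairs that are not $1$-good contribute $o_P(\Delta_n^{1/2})$ to the posterior expectation of $\|\hat f-\hat f'\|_w$.

When both pairs are $1$-good, $\|\hat f-\hat f'\|_w/\Delta_n^{1/2}$ is bounded. It tends to zero in probability by (a) and (24). The posterior expectation of $\|\hat f-\hat f'\|_w$ is therefore $o_P(\Delta_n^{1/2})$. Jensen's inequality gives $\|\hat f-\bar f\|_w=o_P(\Delta_n^{1/2})$, and (ii) follows from (a). ∎

## 4 Conclusions

We have described, to first order, the model that the Silverman $g$-prior chooses for a smooth regression function. Each support vector adds $A\ln n$ to the deviance, and the posterior solves the resulting approximation problem with the optimal constant. It then commits to essentially one solution. This gives an asymptotically best sparse expansion, but it also makes the posterior spread much smaller than the error.

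The proofs use a periodic domain and the separation imposed in (5). Separation enters both the determinant formula (10) and the noise bound of Lemma 7, and we do not know whether the theorems hold without it. We have also not evaluated the constant $c_*$ when $d\ge2$ or $r$ is not an integer.
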